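# Rank facets of claw-free graphs and a minimal description of the stable set polytope of quasi-line graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Oriolo and Stauffer described the rank facets of the stable set polytope of fuzzy circular interval graphs by means of clique-circulants. We extend their theorem in two directions. First, let $G$ be claw-free with $\alpha(G)\ge4$, or quasi-line with $\alpha(G)\ge2$. We show that $\sum_v x_v\le\alpha(G)$ is a facet of $STAB(G)$ if and only if no deletion of a clique disconnects $G$ or lowers its stability number. This is an analogue of the Edmonds–Pulleyblank theorem on matchings, and it fails for claw-free graphs with stability number 2 or 3. Second, we determine the non-rank facets of a connected fuzzy circular interval graph. They correspond to the maximal $(n,p)$-clique-circulants such that $\gcd(n,p)=1$, $n\bmod p\le p-2$, and the whole graph cannot be covered by $\lceil n/p\rceil$ cliques. With a theorem of Chudnovsky and Seymour, these results give the minimal linear description of $STAB(G)$ for every quasi-line graph.

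**Keywords** Stable set polytope · Claw-free graphs · Quasi-line graphs · Clique-circulants

**Mathematics Subject Classification** 90C57 · 05C69

## Preliminary

Let $G=(V,E)$ be a simple graph and $U\subseteq V$. We write $\alpha(U)$ for the stability number of $G[U]$ and $x(U)$ for $\sum_{v\in U}x_v$. The set of vertices outside $U$ with a neighbor in $U$ is $N(U)$, and $N[v]=N(v)\cup\{v\}$. The set $U$ is *$\alpha$-maximal* if adding any vertex increases $\alpha(U)$, and *co-bipartite* if it is a union of two cliques. Two sets are *complete* (*anticomplete*) if all (no) edges between them are present. A *maximum set* is a stable set of maximum size. A *clique cutset* is a possibly empty clique whose deletion leaves a disconnected graph.

$STAB(G)$ is the convex hull of the incidence vectors of stable sets. Inequalities are taken up to positive scaling. A *root* of a valid inequality is a stable set that satisfies it with equality. If the right-hand side is positive, the inequality is a facet exactly when its roots span $\mathbb R^V$. The inequalities $x(U)\le\alpha(U)$ are the *rank* inequalities, and a facet is *non-rank* if it is neither a rank nor a sign inequality. $G$ is *facet-producing* if $x(V)\le\alpha(G)$ is a facet.

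## 1 Introduction

Edmonds [5] described the matching polytope, and Pulleyblank and Edmonds [17] made the description minimal: an odd set inequality is needed exactly when the set induces a 2-connected *hypomatchable* graph, one in which deleting any node leaves a graph with a perfect matching.

Matchings are the stable sets of line graphs. Line graphs are *quasi-line*, meaning that every neighborhood is co-bipartite. Quasi-line graphs are *claw-free*, meaning that no neighborhood contains a stable set of size three. It is natural to ask how much of the Edmonds–Pulleyblank theorem survives in these classes.

Galluccio and Sassano [8] showed that the rank facets of claw-free graphs arise from three basic families by lifting and complete join. Oriolo and Stauffer [14] made this explicit for *fuzzy circular interval graphs*, a class of quasi-line graphs defined in Sect. 5. They used the following notion.

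**Definition 1** Let $n\ge2p\ge4$. The *$(n,p)$-circulant* has vertex set $\mathbb Z_n$, two vertices being adjacent if their circular distance is less than $p$. A quasi-line graph is an *$(n,p)$-clique-circulant* if its vertices can be partitioned into sets $Q_i$, $i\in\mathbb Z_n$, such that each $Q_i\cup\dots\cup Q_{i+p-1}$ is a clique and suitable vertices $u_i\in Q_i$ induce the $(n,p)$-circulant. An induced $(n,p)$-clique-circulant $G[T]$ is *maximal* if no $G[T\cup\{v\}]$ with $v\notin T$ is an $(n,p)$-clique-circulant.

The main theorem of [14] says that the rank facets of a fuzzy circular interval graph come from its maximal cliques and its $\alpha$-maximal $(n,p)$-clique-circulants with $p\nmid n$.

Complete descriptions have been found since. Eisenbrand, Oriolo, Stauffer and Ventura [6], building on Chudnovsky and Seymour [3], proved that the clique family inequalities of [13] suffice for quasi-line graphs. Stauffer [18] related these facets to circulants. Oriolo and Stauffer [15] settled the conjecture of [14] that clique-circulants account for the non-rank facets too. They also raised the problem of a *minimal* description for quasi-line graphs and took a first step for circular interval graphs. For claw-free graphs with stability number at least four, see [7].

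We solve that problem. The criterion for rank facets holds well beyond quasi-line graphs.

**Theorem 1** *Let $G$ be claw-free with $\alpha(G)\ge4$, or quasi-line with $\alpha(G)\ge2$. Then $G$ is facet-producing if and only if:*

- **(C1)** *$G$ has no clique cutset;*
- **(C2)** *$\alpha(G-K)=\alpha(G)$ for every clique $K$.*

These conditions play the roles of 2-connectivity and hypomatchability. Their necessity is known, and the new part is their sufficiency. The construction in [8] certifies that a graph is facet-producing. Theorem 1 certifies the opposite by a single clique. In Sect. 4 we show that the bound 4 is sharp and treat the remaining claw-free graphs.

**Theorem 2** *Let $G=(V,E)$ be a connected fuzzy circular interval graph. The non-rank facets of $STAB(G)$ are exactly the inequalities*

$$(p-r)\,x(T)+(p-r-1)\,x(V\setminus T)\le(p-r)\lfloor n/p\rfloor \tag{1}$$

*where $G[T]$ is a maximal $(n,p)$-clique-circulant, $\gcd(n,p)=1$, $r=n\bmod p\le p-2$, and $V$ cannot be covered by $\lceil n/p\rceil$ cliques.*

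The form (1) is due to [14, 15]. What we add is the exact condition under which it is a facet.

**Corollary 1** *Let $G$ be a connected quasi-line graph. The minimal linear description of $STAB(G)$ consists of:*

- *the sign inequalities;*
- *$x(K)\le1$ for each maximal clique $K$;*
- *$x(U)\le\alpha(U)$ for each $\alpha$-maximal set $U$ such that $\alpha(U)\ge2$ and $G[U]$ satisfies* (C1) *and* (C2);
- *if $G$ is fuzzy circular interval, the inequalities of Theorem 2.*

For a disconnected graph one takes the union of the systems of its components. We do not treat the non-rank facets of claw-free graphs that are not quasi-line.

Sections 3 and 4 prove Theorem 1, with one technical lemma deferred to Appendix A. Sections 5 and 6 prove Theorem 2 and can be read independently of them.

## 2 Facet-producing graphs

The spanning criterion for facets gives the following (cf. [13]).

**Fact 1** *$x(U)\le\alpha(U)$ is a facet of $STAB(G)$ if and only if $G[U]$ is facet-producing and $U$ is $\alpha$-maximal.*

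An edge $su$ is *critical* if replacing $s$ by $u$ turns some maximum set into another one. We use these known results.

**Theorem 3**

- (i) [4] *If the critical edges form a connected spanning subgraph of $G$, then $G$ is facet-producing. A facet-producing graph has no clique cutset.*
- (ii) [14, 19] *An $(n,p)$-clique-circulant has stability number $\lfloor n/p\rfloor$, and it is facet-producing if $p\nmid n$.*
- (iii) [11, 17] *A graph is 2-connected and hypomatchable if and only if it is built from an odd cycle by adding ears, i.e. paths of odd length with distinct old ends and new inner nodes. Its line graph is then facet-producing.*
- (iv) [8] *Let $G$ be claw-free and facet-producing with $\alpha(G)=k\ge2$. Suppose that no proper induced subgraph with stability number $k$ is facet-producing. Then $G$ is the line graph of a 2-connected hypomatchable graph, or a $(k\omega+1,\omega)$-circulant with $\omega\ge3$.*

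**Lemma 1** *A facet-producing graph with $\alpha(G)\ge2$ satisfies* (C1) *and* (C2).

*Proof* (C1) is Theorem 3(i). If a clique $K$ meets every maximum set, then $x(K)=1$ and $x(V)=\alpha(G)$ are the same hyperplane, so $\alpha(G)=1$. □

## 3 Sliding between maximum stable sets

In this section $G$ is claw-free. If $S$ and $Z$ are stable sets, the components of $G[S\triangle Z]$ are paths and even cycles, and $S\triangle C$ is stable for each component $C$.

Let $S$ be a maximum set. A vertex outside $S$ has one or two neighbors in $S$, and it is called *free* or *bound* accordingly. A *slide* replaces a vertex of $S$ by a free neighbor. We picture a token on each vertex of $S$, moving along critical edges. Slides are reversible, so they divide the maximum sets into *classes*.

A vertex is *frozen* for a class if it is bound for every set of the class, or equivalently belongs to none of them. A slide cannot bring a third token next to a bound vertex. So a vertex keeps the same two tokens while it stays bound, and keeps one of them at the moment it becomes free.

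### 3.1 Frozen cycles

A *frozen cycle* of $S$ is an induced cycle that alternates between $S$ and vertices frozen for the class of $S$. Part (ii) of the next lemma is essentially due to Bonsma, Kamiński and Wrochna [2, Lemma 9].

**Lemma 2** *Let $u_1,\dots,u_m$ be pairwise nonadjacent, with $u_i$ adjacent to $s_{i-1},s_i\in S$. Assume that the $s_i$ are distinct, except that $s_0=s_m$ is allowed if $m\ge2$. Suppose that some $u_i$ is not frozen.*

- (i) *If $s_0\ne s_m$, some sequence of slides takes the token of $s_0$ to $u_1$, or the token of $s_m$ to $u_m$.*
- (ii) *If $s_0=s_m$, replacing $s_1,\dots,s_m$ by $u_1,\dots,u_m$ gives a set in the class of $S$.*

*Proof* Follow a sequence of slides up to the first moment at which some $u_i$ is free. By symmetry, $u_i$ has lost the token of $s_i$. Slide the token of $s_{i-1}$ to $u_i$. This frees $u_{i-1}$, and continuing in this way proves (i).

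In case (ii), continue around the cycle until all the $u_i$ carry tokens. The other tokens have never been on or next to any $u_i$, so their slides can now be undone. □

Let $Z$ be another maximum set. A path component of $G[S\triangle Z]$ can be exchanged by slides, starting from its end in $Z$. Together with Lemma 2(ii), this gives:

**Fact 2** *If $C$ is a component of $G[S\triangle Z]$, then $S\triangle C$ is in the class of $S$ unless $C$ is a frozen cycle of $S$. Hence, if there are several classes, each contains a set with a frozen cycle.*

For nonadjacent $s,t$, put $W(s,t)=N(s)\cap N(t)$.

**Lemma 3** *Let $s,t$ be nonadjacent and $W=W(s,t)$.*

- (i) *If $z\in N(s)$ has a neighbor $z'\notin N[s]\cup N[t]$, then $W\cap N(z)$ and $W\setminus N(z)$ are cliques.*
- (ii) *If $G$ is connected and $N[s]\cup N[t]\ne V$, then $W$ is co-bipartite.*

*Proof* By claw-freeness, $z'$ is anticomplete to $W$, so $z\notin W$. Two nonadjacent vertices of $W\cap N(z)$ would give a claw at $z$, with $z'$. Two nonadjacent vertices of $W\setminus N(z)$ would give a claw at $s$, with $z$. In (ii), connectivity provides such $z,z'$, possibly after exchanging $s$ and $t$. □

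**Lemma 4** *Let $G$ be quasi-line, or connected with $\alpha(G)\ge3$. If $s\in S$ lies on a frozen cycle $C$, then the set $X$ of vertices that its token can reach is a clique. This clique meets every set in the class of $S$ and is complete to the frozen neighbors of $s$.*

*Proof* Only the clique property needs proof. Let $\tau$ be the token of $s$, and let $u,u'$ be the neighbors of $s$ on $C$.

If $C$ has length 4, both of its tokens stay in $W(u,u')$. This set splits into two cliques, either because $G$ is quasi-line or by Lemma 3(ii), since $u,u'$ lie in the maximum set $S\triangle C$. Each clique always holds exactly one of the two tokens, so $\tau$ never leaves its own.

Otherwise $u$ and $u'$ have distinct second tokens. Suppose that $x,x'\in X$ are nonadjacent. In a sequence of slides taking $\tau$ from $x$ to $x'$, let $y\to y'$ be the first slide on which $\tau$ leaves $N[x]$. Let $t,t'$ be the positions of the second tokens of $u,u'$ at that moment. We have $x\ne t$, since $t$ is not adjacent to $u'$. So $x$ is adjacent to $t$, or else $x,y',t$ give a claw at $u$. Likewise $x$ is adjacent to $t'$. Then $y\ne x$, and $y,t,t'$ give a claw at $x$. □

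### 3.2 Wings

The nonempty sets $W(s,t)$ with $s,t\in S$ are the *wings* of $S$. Lemma 3(i) applies whenever $z$ lies in a wing at $s$ other than $W$. Part (i) below goes back to Minty [12].

**Lemma 5**

- (i) *If there are at least three wings at $s$, their union is co-bipartite.*
- (ii) *Let $s_0,\dots,s_3\in S$ be distinct, and let $W_i=W(s_i,s_{i+1})$ be wings for $i=0,1,2$. If $W_2$ is not a clique, then $W_0\cup W_1$ or $W_1\cup W_2$ is co-bipartite.*

*Proof* (i) Three vertices from three different wings at $s$ span one or three edges. With no edge there is a claw at $s$, and with two edges there is a claw at the middle vertex.

So each triangle of the complete multipartite graph whose parts are the wings contains an even number of pairs that are nonadjacent in $G$. Triangles generate its cycle space: chordless cycles have length at most 4, and a chordless 4-cycle is a sum of four triangles through a third part. Hence there is a 2-coloring in which vertices of different wings are adjacent exactly when they have the same color. By Lemma 3(i), each color class is a clique.

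(ii) By Lemma 3(i), each $x\in W_1$ is adjacent to exactly one vertex of each nonadjacent pair in $W_2$. Suppose first that all $x\in W_1$ choose the same vertex from each pair, and let $Y\neq\emptyset$ be the set of chosen vertices. Then $W_1\cup Y$ is a clique by Lemma 3(i), and $W_2\setminus Y$ is a clique as well.

Otherwise some nonadjacent pair $y,y'\in W_2$ splits $W_1$ into nonempty sets $A=W_1\cap N(y)$ and $A'=W_1\cap N(y')$. Let $x\in A$ and $x'\in A'$. If they are nonadjacent, their neighborhoods in $W_0$ are complementary, by Lemma 3(i). If they are adjacent, these neighborhoods are equal. Indeed, $W_0$ is anticomplete to $W_2$ by claw-freeness, so a vertex $w\in W_0$ adjacent to $x$ only, say, would give a claw at $x$ with $x'$ and $y$.

Thus there is $R\subseteq W_0$ such that every vertex of $W_1$ has neighborhood $R$ or $W_0\setminus R$ in $W_0$. By Lemma 3(i), each of these two sets forms a clique with the vertices of $W_1$ that have it as their neighborhood. □

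**Lemma 6** *Let $G$ satisfy* (C2) *and be quasi-line, or connected with $\alpha(G)\ge4$. Then there is only one class.*

*Proof* Otherwise some maximum set $S$ has a frozen cycle. For $s\in S$ on a frozen cycle, let $B(s)$ be the set of neighbors of $s$ that lie on frozen cycles of $S$.

**Claim 1** *For every such $S$ and $s$, the set $B(s)$ is not co-bipartite.*

Suppose that $B(s)=Y\cup Y'$ with $Y,Y'$ cliques, and take $X$ from Lemma 4. By (C2), some maximum set $Z$ avoids the clique $X\cup Y$. Let $C$ be the component of $G[S\triangle Z]$ containing $s$. The set $S\triangle C$ avoids $X$, so it is not in the class of $S$, and $C$ is a frozen cycle. The two neighbors of $s$ on $C$ are nonadjacent and lie in $B(s)\cap Z\subseteq Y'$, a contradiction. *(end of the claim)*

This settles the quasi-line case. In the other case, Lemmas 3(ii) and 5(i) show that there are exactly two wings at each such $s$, and that both meet $B(s)$. Following these wings gives distinct $s_1,\dots,s_l\in S$ on frozen cycles, with $l\ge3$, whose only wings are $W(s_i,s_{i+1})$, indices modulo $l$. By Claim 1, no two consecutive wings have a co-bipartite union. In particular some wing is not a clique, and Lemma 5(ii) forces $l=3$.

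Let $R=N[s_1]\cup N[s_2]\cup N[s_3]$. Since $\alpha(G)\ge4$ and $G$ is connected, there is an edge $ff'$ with $f\in R$ and $f'\notin R$. Say $f$ is adjacent to $s_1$. By claw-freeness, $f$ is not adjacent to $s_2$ or $s_3$. As $s_1$ has no third wing, $f$ is free. So $f'\notin S$, and $f'$ has a neighbor in $S\setminus R$.

Slide $s_1$ to $f$. Now $f$ lies on a frozen cycle and has three wings, one of them containing $f'$. Lemma 5(i) contradicts Claim 1. □

### 3.3 Blocks

Let $V_0$ be the union of all maximum sets. The *blocks* of $G$ are the vertex sets of the components of the graph formed by $V_0$ and the critical edges. A token never leaves its block.

**Lemma 7** *Suppose that $G$ satisfies* (C2) *and has only one class.*

- (i) *For each block $U$ and maximum set $S$, we have $|S\cap U|=\alpha(U)\ge2$. Moreover, $G[U]$ is facet-producing.*
- (ii) *If $u\notin V_0$, then $N(u)\cap V_0$ is a block with stability number 2. We call $u$ a hub of this block. Hubs of different blocks are nonadjacent, and a quasi-line graph has no hubs.*

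*Proof* (i) Since there is one class, $|S\cap U|$ does not depend on $S$. If it is less than $\alpha(U)$, then $G[U]$ has an induced path $u_1s_1u_2\cdots s_{m-1}u_m$ that augments $S\cap U$. Only $u_1$ and $u_m$ can have neighbors in $S\setminus U$, and there are at most two such neighbors in all.

If there is none, $S$ is not maximum. If there is exactly one, deleting it and augmenting gives a maximum set with more vertices in $U$. So there are two, $s_0\in N(u_1)$ and $s_m\in N(u_m)$. As $u_1\in V_0$ is not frozen, Lemma 2(i) moves a token from outside $U$ into $U$, which is impossible.

Hence $|S\cap U|=\alpha(U)$, and (C2) gives $\alpha(U)\ge2$. The critical edges inside $U$ remain critical in $G[U]$, so Theorem 3(i) applies.

(ii) Each maximum set has exactly two vertices in $N(u)$, so no critical edge leaves $N(u)$. Thus $N(u)\cap V_0$ is a union of blocks, and (i) gives the first statement. Adjacent hubs of different blocks would give a claw. If $N(u)$ were a union of two cliques, both would meet every maximum set. □

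## 4 The rank facets of claw-free graphs

The next lemma controls how a block is attached to the rest of the graph. It is proved in Appendix A.

**Lemma 8** *Let $G$ be claw-free, let $G[U]$ be facet-producing with $\alpha(U)\ge2$, and let $I$ be a maximum set of $G[U]$. Let $v,v'\in N(U)$ be distinct and anticomplete to $I$. Then:*

- (i) *$v$ and $v'$ are adjacent;*
- (ii) *if $N(v)\cap U$ is a clique, it is contained in $N(v')$.*

*Proof of Theorem 1* Necessity is Lemma 1. Assume (C1) and (C2). By Lemma 6 there is one class, so Lemma 7 applies. If there is only one block, then there are no hubs, because $G$ is quasi-line or $\alpha(G)\ge4$. In that case $V$ is a block and we are done.

Suppose that there are several blocks, and put $\partial U=N(U)\cap V_0$ for each block $U$. If a maximum set $S$ contains $v\in\partial U$, then $v$ is anticomplete to the maximum set $S\cap U$ of $G[U]$. By Lemma 8(i),

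$$|S\cap\partial U|\le1\quad\text{for every maximum set }S. \tag{2}$$

**Claim 2** *If $v\in\partial U$, then $N(v)\cap U$ is a clique.*

Let $U'$ be the block of $v$. If $v$ has two nonadjacent neighbors in $U$, then claw-freeness gives $N[v]\cap U'\subseteq\partial U$. Every maximum set meets $N[v]\cap U'$ by Lemma 7(i), and does so exactly once by (2). So no critical edge leaves $N[v]\cap U'$, and this set is all of $U'$. Then $\alpha(U')=1$, a contradiction. *(end of the claim)*

Group the vertices of $\partial U$ according to their neighborhood in $U$, and call the groups the *ports* of $U$. A port is always taken together with its block. Lemma 8(i) shows that each port is a clique. Claim 2 and Lemma 8(ii) give:

(∗) *Two vertices of $\partial U$ that are anticomplete to the same maximum set of $G[U]$ lie in the same port.*

If $U$ has at most one port, then $\partial U$ is a clique. By Lemma 7(ii), it separates $U$ and its hubs from all remaining vertices. Such vertices exist, because the other blocks are not cliques. This contradicts (C1), so every block has at least two ports.

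For each port $A$ of a block $U$, fix $y_A\in\partial U\setminus A$, and let $U_A$ be the block of $y_A$. If a maximum set $S$ meets $A$, then by (∗) the vertex $y_A$ has a neighbor in $S\cap U$. This neighbor lies in $\partial U_A$.

Fix a maximum set $S_0$ that meets some port. For each port $A$ that it meets, let $f(A)$ be the port of $U_A$ that it meets; this port is unique by (2). Let $\mathcal Z$ be a cycle of the map $f$.

**Claim 3** *Every maximum set meets every port in $\mathcal Z$.*

This holds for $S_0$, and there is one class. So let it hold for $S$, and let $S'$ arise from $S$ by a slide. Each port in $\mathcal Z$ has the form $f(A)$, where $A\in\mathcal Z$ is a port of some block $U$. The vertex $y_A$ has a neighbor $s\in S\cap U$, and $s\in f(A)$ by (2).

If the slide takes place outside $U$, then $s\in S'$. Otherwise $S'$ still meets $A$, so $y_A$ has a neighbor $s'\in S'\cap U$. Both $s$ and $s'$ are anticomplete to $S\cap U_A=S'\cap U_A$, so $s'\in f(A)$ by (∗). *(end of the claim)*

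Since ports are cliques, Claim 3 contradicts (C2). □

The bound 4 cannot be lowered. The 5-wheel is claw-free, has $\alpha=2$ and satisfies (C1) and (C2), but its center lies in no maximum set.

For $\alpha=3$, take the Schläfli graph, the complement of the collinearity graph of the generalized quadrangle of order $(2,4)$. Its stable triples are the 45 lines, five through each vertex. Its cliques have at most 6 vertices, and nonadjacent vertices have 8 common neighbors. So (C1) and (C2) hold. A vertex off a line is adjacent to exactly two of its points. Hence the graph is claw-free, and all maximum sets satisfy $2x_v+x(N(v))=2$. It is therefore not facet-producing.

For $\alpha=2$ the answer is known (cf. [8]). The maximum sets are the edges of the complement, and they span $\mathbb R^V$ exactly when no component of the complement is bipartite. The last case is the following.

**Proposition 1** *A claw-free graph $G$ with $\alpha(G)=3$ is facet-producing if and only if it satisfies* (C2) *and has only one class.*

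*Proof* If both conditions hold, Lemma 7 shows that there is one block and no hub.

Conversely, let $G$ be facet-producing. By Lemma 1 it is connected and satisfies (C2). By Theorem 3(iv), it has a facet-producing quasi-line induced subgraph with stability number 3. By Lemmas 1 and 6, the maximum sets of this subgraph lie in one class of $G$, and no clique meets them all. By Lemma 4, no set in this class has a frozen cycle. Now apply Fact 2. □

## 5 A family of cliques in fuzzy circular interval graphs

**Definition 2** [3] $G$ is *fuzzy circular interval* if there are a map $\Phi:V\to\mathbb R/\mathbb Z$ and a set of closed arcs with the following properties. Each arc has two distinct ends, no arc contains another, and no two arcs share an end. Adjacent vertices are mapped into a common arc. Two vertices mapped into an arc are adjacent, except possibly when they are mapped to its two different ends.

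In this section $G$ is a connected fuzzy circular interval graph with at least two vertices. We unroll the circle. The graph $\tilde G$ has a copy of $v$ at each real *position* $y\equiv\Phi(v)$. Two copies are adjacent if their originals are adjacent and their positions lie in a common lifted arc. For $X\subseteq V$, the set of copies of its vertices is $\tilde X$. A pair $(y,z)$ is *fuzzy* if $[y,z]$ is a lifted arc. The definition gives:

- **(F1)** Vertices at the same position are adjacent. Vertices at distance at least 1 are not.
- **(F2)** Suppose that two adjacent vertices have positions $y<z$. Then any two vertices with positions in $[y,z]$ are adjacent, except possibly when their positions are $y$ and $z$ and $(y,z)$ is fuzzy.
- **(F3)** No position belongs to two fuzzy pairs.

A clique of $\tilde G$ projects injectively to a clique of $G$, which we call *local*. Let

$$P=\{x\ge0:\ x(K)\le1\text{ for every local clique }K\}.$$

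A set is *$m$-periodic* if it is invariant under translation by the positive integer $m$. The stable sets of $G$ correspond to the 1-periodic stable sets of $\tilde G$. For an $m$-periodic stable set $S$, let $x^S_v$ be $1/m$ times the number of copies of $v$ in one period of $S$. Then $x^S\in P$, and we call $x^S(V)$ the *density* of $S$.

### 5.1 The cliques associated with a set of vertices

Fix a nonempty $X\subseteq V$. We use the greedy successor map familiar from algorithms for circular-arc graphs [9]. For a position $y$ occupied by $\tilde X$, let $g(y)$ be the least $z>y$ such that some vertex of $\tilde X$ at $y$ is nonadjacent to some vertex of $\tilde X$ at $z$. We have $g(y)\le y+1$ and $g(y+1)=g(y)+1$. By (F2), $g$ is nondecreasing.

Take a cycle of $g$ modulo 1, and list its lifts in increasing order as $y_i$, $i\in\mathbb Z$. Then

$$y_{i+n}=y_i+1,\qquad g(y_i)=y_{i+p}$$

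for some coprime integers $n\ge p\ge1$.

Let $X_i$ be the set of vertices of $\tilde X$ at $y_i$. Choose $u_i\in X_i$, periodically, so that $u_i$ and $u_{i+p}$ are nonadjacent. This is possible because by (F2) only fuzzy pairs restrict the choice, and by (F3) these are disjoint. By (F2), $u_i$ and $u_j$ are adjacent exactly when $0<|i-j|<p$. So for $n\ge2p$ they project to an induced $(n,p)$-circulant, understood as a stable set if $p=1$.

Let $K_i$ consist of:

- the set $X_i$;
- the other vertices at $y_i$, unless $y_i$ is the left end of a fuzzy pair;
- the vertices with position in $(y_i,y_{i+p})$ that are complete to $X_i$.

By (F1) and (F2), $K_i$ is a clique. It contains all vertices of $\tilde X$ with position in $[y_i,y_{i+p})$.

**Lemma 9** *A vertex with position $z\in[y_j,y_{j+1})$ lies in $K_i$ for $p$ or $p-1$ consecutive indices $i$, all in $[j-p+1,j]$. For a vertex of $\tilde X$ the number is $p$.*

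*Proof* Only the lower bound $p-1$ needs proof, and we may assume $p\ge2$. If $j-p+2\le i\le j$ and $y_i<z$, then $X_i$ is complete to $X_{j+1}$, so the vertex lies in $K_i$ by (F2). This settles the case $z>y_j$.

If $z=y_j$, the vertex can miss $K_j$ only if $y_j$ is the left end of a fuzzy pair. It can miss $K_{j-p+1}$ only if $(y_{j-p+1},y_j)$ is fuzzy. By (F3), it does not miss both. □

We also write $K_0,\dots,K_{n-1}$ for the projections to $G$. Let $L\subseteq V\setminus X$ be the set of vertices lying in only $p-1$ of them. Put $k=\lfloor n/p\rfloor$, $r=n\bmod p$ and $b=p-r=p(k+1)-n$. Adding the $n$ clique inequalities gives

$$p\,x(V)-x(L)\le n\qquad(x\in P). \tag{3}$$

If $x\in P$ and $x(V)$ is an integer, then also

$$b\,x(V)-x(L)\le bk. \tag{4}$$

This is clear if $x(V)\le k$. Otherwise subtract $r\,x(V)\ge r(k+1)$ from (3). In particular, (4) is valid for $STAB(G)$. When $x(V)=k+1$, (4) is tight exactly when (3) is.

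By (3) and the vertices $u_0,u_p,u_{2p},\dots$, we have $\alpha(X)=k$. For the same reason, $n/p$ is the largest density of a periodic stable set in $\tilde X$. We denote this number by $\rho(X)$.

**Lemma 10**

- (i) *Let $n'\ge2p'\ge4$ be coprime. Then $G[X]$ is an $(n',p')$-clique-circulant if and only if $\rho(X)=n'/p'$.*
- (ii) *If $\alpha(G)\ge2$, then $V$ can be covered by $m$ cliques if and only if $\rho(V)\le m$.*

*Proof* A clique contains at most $p$ vertices of an $(n,p)$-circulant. Indeed, if it contains $0$, it contains at most one of $h$ and $h-p$ for each $0<h<p$.

(i) If $\rho(X)=n'/p'$, take for $Q_i$ the vertices of $X$ with a copy in $[y_i,y_{i+1})$. Conversely, let $G[X]$ be an $(n',p')$-clique-circulant. Then $n\ge2p$, as $\alpha(X)\ge2$. The $n$ cliques $K_i$ cover the $(n',p')$-circulant $p$ times, so $n'p\le np'$. The $n'$ cliques of Definition 1 cover the $(n,p)$-circulant $p'$ times, so $np'\le n'p$.

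(ii) Take $X=V$. The circulant cannot be covered by fewer than $n/p$ cliques. If $mp\ge n$, then $K_0,K_p,\dots,K_{(m-1)p}$ cover $V$. □

### 5.2 The key step: moving a stable set towards $X$

**Lemma 11** *Let $S\not\subseteq\tilde X$ be an $m$-periodic stable set that misses some $K_i$. Then another $m$-periodic stable set arises from $S$ by replacing some vertices, one for one, by vertices of $\tilde X$, with at least one replaced vertex outside $\tilde X$.*

*Proof* All replacements are repeated with period $m$. If $S$ has one vertex per period, replace it by $u_i$. Otherwise let $s$ be the last vertex of $S$ with position at most $y_i$, and let $s^-$ and $s^+$ be its predecessor and successor in $S$. By (F2), stability need only be checked for consecutive vertices.

If $s$ is at $y_i$, then $y_i$ is the left end of a fuzzy pair, because $s\notin K_i$. So, wherever $s$ lies, (F2) and (F3) show that $s^-$ is anticomplete to $X_i$. If $s^+$ has a non-neighbor in $X_i$, replace $s$ by that vertex.

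Otherwise $s^+$ is complete to $X_i$. Since $s^+\notin K_i$, its position is at least $y_{i+p}$. By (F2), it equals $y_{i+p}$ and $(y_i,y_{i+p})$ is fuzzy. Replace $s,s^+$ by $u_i,u_{i+p}$. As $y_{i+p}$ is not a left end, $u_{i+p}$ has no neighbor at or beyond the position of the successor of $s^+$. So the new set is stable.

If a replaced vertex was outside $\tilde X$, we are done. If not, then $s\in\tilde X$, its position is less than $y_i$, and $s^-$ has not been replaced. Either $s$ lies before $y_{i-p}$, or $s\in K_{i-p}$. In both cases $s^-\notin K_{i-p}$, and by (F2) its position is at most $y_{i-p}$.

The new set therefore misses $K_{i-p}$, and we repeat the step with $s^-$ in place of $s$. Moving backwards, we eventually replace a vertex outside $\tilde X$. □

The next statement is a version of the description in [6, 15], and its last sentence goes back to [1, 6]. We prove it because we need the cliques $K_i$. The argument follows the pattern of Lovász's proof of the matching polytope theorem [10].

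**Proposition 2** *Let $wx\le\beta$ be a facet other than a sign inequality or a local clique inequality, and let $T$ be the set of vertices of largest weight. Then the facet is inequality* (4) *for $X=T$, and $L=V\setminus T$. Each root is either a subset of $T$ of size $k$, or has size $k+1$ and meets every $K_i$.*

*Consequently, every $x\in P$ with $x(V)$ integral lies in $STAB(G)$.*

*Proof* We have $w\ge0$ and $\beta>0$. By Lemma 11 with $X=T$, a root not contained in $T$ meets every $K_i$, since otherwise its weight could be increased. Some root $I$ misses $K_0$, as the facet is not $x(K_0)\le1$. Then $I\subseteq T$ and $|I|=\alpha(T)=k$. Hence the roots inside $T$ have size $k$, and all others are larger.

Suppose that a root $S$ has size at least $k+2$. Then $G[I\triangle S]$ has two path components $C,C'$, each with more vertices in $S$ than in $I$. The stable sets $I\triangle C$ and $S\triangle C$ have total weight $2\beta$, so both are roots; the same holds for $C'$. Thus $I\triangle C$ and $I\triangle C'$ are roots of size $k+1$, and both meet $K_0$. This puts two vertices of $S$ in $K_0$, which is impossible.

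So every root satisfies (4) with equality, and the facet is (4). Comparing coefficients gives $L=V\setminus T$. Finally, a point of $P$ with $x(V)$ integral satisfies all the facets just found. □

## 6 The non-rank facets and the minimal description

*Proof of Theorem 2* *Necessity.* A non-rank facet has the form (4) of Proposition 2, with $b\ge2$ and $L=V\setminus T\ne\emptyset$. This is (1). Since $\gcd(n,p)=1$, we have $r\ge1$ and $p\ge3$. Call the roots of size $k+1$ *large*. They exist, and each has exactly $b$ vertices in $L$.

Suppose that $k=1$. Then $b=2$, and validity forces $T$ to be complete to $L$. As $G$ is quasi-line, $L$ splits into two cliques $L_1,L_2$. All roots satisfy $x(L_1)=x(L_2)$, so they do not span $\mathbb R^V$. Hence $k\ge2$, and $G[T]$ is an $(n,p)$-clique-circulant by Lemma 10(i).

If $G[T\cup\{v\}]$ were one too, for some $v\in L$, then (4) for $X=T\cup\{v\}$ would be a stronger valid inequality. So $G[T]$ is maximal.

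Suppose now that $V$ is covered by $k+1=\lceil n/p\rceil$ cliques. Lemma 10(ii) and a large root give $\rho(V)=k+1$. The construction of Sect. 5.1 with $X=V$ then partitions $\tilde G$ into consecutive cliques $C_j$, $j\in\mathbb Z$, and translation by 1 maps $C_j$ to $C_{j+k+1}$.

We keep $K_i$ for the cliques associated with $T$. For $v\in C_j$, put

$$d(v)=pj-\min\{i:v\in K_i\}.$$

Translation by 1 increases $d$ by $p(k+1)-n=b$. Hence $J=\{v\in L:d(v)\equiv0\pmod b\}$ is a well-defined subset of $V$.

A large root lifts to vertices $s_j\in C_j$, $j\in\mathbb Z$, and meets each $K_i$ exactly once. So the sets $\{i:s_j\in K_i\}$ partition $\mathbb Z$ into intervals of length $p$ or $p-1$. By Lemma 9 and $p\ge3$, they appear in the order of $j$. Therefore $d(s_{j+1})-d(s_j)$ is 1 if $s_j\in\tilde L$ and 0 otherwise.

It follows that exactly one of the $b$ vertices of the root in $L$ belongs to $J$. So all roots, large or not, satisfy $b\,x(J)=x(L)$. This equation is nontrivial because $b\ge2$, a contradiction.

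*Sufficiency.* Let $T$ be as in the theorem, and apply Sect. 5.1 to $X=T$. By Lemma 10(i) and maximality, $\rho(T)=n/p$ and $\rho(T\cup\{v\})>n/p$ for all $v\notin T$. By (3), this forces $L=V\setminus T$. So (1) is the valid inequality (4). By Lemma 10(ii), $\rho(V)>k+1$. In particular $T\ne V$, and (1) is not a rank inequality.

For each $X\supseteq T$ there is a point $z^X\in P$ that is supported on $X$, is tight in (3), and has $z^X(V)=\rho(X)$. To see this, take a periodic stable set in $\tilde X$ of density $\rho(X)$. If $X=T$, its vector already has these properties. Otherwise apply Lemma 11, for the cliques associated with $T$, as long as some $K_i$ is missed. Each application keeps the density and reduces the number of vertices outside $\tilde T$ per period. That number cannot reach zero, since $\rho(X)>\rho(T)$. So we end with a set meeting every $K_i$, and its vector is the required point.

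Let $c\in\mathbb R^V$ be orthogonal to all roots. By Theorem 3(ii), the roots inside $T$ span $\mathbb R^T$, so $c$ vanishes on $T$.

Let $z\in P$ be tight in (3), with $z(V)>k+1$. The segment from $z^T$ to $z$ contains a point $z'$ with $z'(V)=k+1$. This point is tight in (4), and it lies in $STAB(G)$ by Proposition 2. So it is a convex combination of roots, and $cz'=0$. As $cz^T=0$, we get $cz=0$.

Apply this to $z^V$, and to $(1-\varepsilon)z^V+\varepsilon z^{T\cup\{v\}}$ for $v\in L$ and small $\varepsilon>0$. We obtain $cz^{T\cup\{v\}}=0$. The $v$-coordinate of $z^{T\cup\{v\}}$ is positive, since $\rho(T\cup\{v\})>n/p$. Hence $c_v=0$. Thus $c=0$, and (1) is a facet. □

*Proof of Corollary 1* The sign inequalities are facets. Fact 1 and Theorem 1 give the rank facets. A connected quasi-line graph that is not fuzzy circular interval has no non-rank facets [3], and Theorem 2 covers the remaining case. □

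Pêcher and Wagler [16] showed that, for each fixed clique number at least four, all but finitely many circulants have non-rank facets. Theorem 2 identifies these circulants.

**Corollary 2** *A connected fuzzy circular interval graph has a non-rank facet if and only if, for some coprime $n,p$ with $n\bmod p\le p-2$, it contains an induced $(n,p)$-circulant and cannot be covered by $\lceil n/p\rceil$ cliques. In particular, the $(m,q)$-circulant has a non-rank facet if and only if $2m\le(q-1)(3\lceil m/q\rceil-5)$.*

*Proof* Every induced $(n,p)$-circulant extends to a maximal $(n,p)$-clique-circulant, which gives the first statement.

By [19], the $(m,q)$-circulant contains an induced $(n,p)$-circulant exactly when $m(p-1)/(q-1)\le n\le mp/q$. Put $\kappa=\lceil m/q\rceil-2$. The covering condition reads $k\le\kappa$, where $k=\lfloor n/p\rfloor$. From $p\ge3$ and $n\le(k+1)p-2$ we get $m/(q-1)\le n/(p-1)\le(3\kappa+1)/2$, which is the stated inequality. Conversely, that inequality and $m>(\kappa+1)q$ force $\kappa\ge2$, and $(n,p)=(3\kappa+1,3)$ meets all the conditions. □

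## A Proof of Lemma 8

Let $k=\alpha(U)$. Among the sets $W\subseteq U$ with $\alpha(W)=k$ and $G[W]$ facet-producing, choose one with $|W|$ minimum and, subject to this, with $|W\cap I|$ maximum. This choice has two consequences.

- **(A1)** Each $u\in U\setminus W$ has two nonadjacent neighbors in $W$. Indeed, $N(u)$ meets every maximum set of $G[W]$, and Lemma 1 applies. By claw-freeness, $v$ and $v'$ therefore have neighbors in $W$.
- **(A2)** No $u\in I\setminus W$ is a *twin* of a vertex $e\in W$, that is, satisfies $N(u)\cap W=N[e]\cap W$. Otherwise replacing $e$ by $u$ would increase $|W\cap I|$.

Theorem 3(iv) leaves two cases.

**Case 1: $G[W]$ is the $(n,\omega)$-circulant, with $n=k\omega+1$ and $\omega\ge3$.**

**Claim 4** *Let $u\notin W$ and $R=N(u)\cap W\ne\emptyset$. Then either $|R|\ge\min(2\omega,n/2)$, or $R$ consists of $2\omega-2$ or $2\omega-1$ consecutive vertices.*

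If $R$ contains $y$ or $y+\omega$ for every $y$, then $|R|\ge n/2$. Otherwise some $y,y+\omega$ both lie outside $R$. By claw-freeness, so do all vertices between them. So there is a gap of at least $\omega+1$ consecutive vertices outside $R$. Say it ends at $-1$, with $0\in R$.

Claw-freeness at $0$, applied to the pairs $-j,\omega-j$, gives $1,\dots,\omega-1\in R$. Let $y$ be the first vertex after $0$ outside $R$. Then $\omega\le y\le n-1-\omega$, so $y$ and $-1$ are nonadjacent. If $y\le2\omega-3$, there is a claw at $\omega-2$.

So the gap is followed by at least $2\omega-2$ consecutive vertices of $R$, and by symmetry it is preceded by as many. If these two runs differ, then $|R|\ge4\omega-4\ge2\omega$. Otherwise $R$ is a single run. *(end of the claim)*

In every case $|R|\ge\omega+1$, so $R$ is not a clique. Hence (ii) is vacuous.

Neither short run can occur for $u\in I\setminus W$. A run of length $2\omega-1$ makes $u$ a twin. For length $2\omega-2$, say $R=\{2-\omega,\dots,\omega-1\}$. Replace $0$ and $1$ by $u$, and delete $1+\omega,1+2\omega,\dots,1+(k-1)\omega$. This is an instance of the extension in [14, Lemma 17]. In the resulting cyclic order, each vertex is adjacent exactly to the $\omega-2$ vertices on either side. We obtain a $(k(\omega-1)+1,\omega-1)$-circulant, contrary to the minimality of $|W|$.

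Suppose that $J=I\cup\{v,v'\}$ is stable. Give $u\in J\setminus W$ the weight $|N(u)\cap W|$, and give $u\in J\cap W$ the weight $|N(u)\cap W|+2=2\omega$. Each vertex of $W$ contributes at most 2, so the total is at most $2n$. But the total is at least

$$k\min(2\omega,n/2)+2\omega+2.$$

The minimum is $2\omega$ for $k\ge4$ and $n/2$ for $k=2,3$. In each case the sum exceeds $2n$. This proves (i).

**Case 2: $G[W]$ is the line graph of a 2-connected hypomatchable graph $H$.**

The graph $H$ has $2k+1\ge5$ nodes, and it is triangle-free. To see this, take an ear decomposition. By Theorem 3(iii) and the minimality of $|W|$, no ear is a single edge. A triangle not contained in the initial cycle would contain the whole of the last ear it uses, which is impossible. If the initial cycle is a triangle, the edge joining the ends of the first ear can be deleted, again contradicting minimality.

Let $\delta(a)$ be the set of edges at a node $a$. For $u\notin W$, put $Z(u)=\{a:\delta(a)\subseteq N(u)\}$. If $e=ab\in N(u)$, then $a$ or $b$ lies in $Z(u)$. Otherwise a non-neighbor of $u$ in $\delta(a)$ and one in $\delta(b)$ would give a claw at $e$. Hence

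$$N(u)\cap W=\bigcup_{a\in Z(u)}\delta(a).$$

By (A1), $Z(v)$ and $Z(v')$ are nonempty, and $|Z(u)|\ge2$ for $u\in U\setminus W$.

Take $i\in Z(v)$ and a perfect matching $M$ of $H-i$. Let $e_1,e_2\in\delta(i)$ be distinct, and let $m_1,m_2\in M$ cover their other ends. These two edges of $M$ are distinct, as $H$ is triangle-free. Claw-freeness at $e_1$ and $e_2$ gives:

**(A3)** *If $u,u'\notin W$ are nonadjacent and both complete to $\delta(i)$, then each of $m_1,m_2$ is adjacent to $u$ or $u'$.*

The *deficiency* of a vertex $u\notin M$ is $2-|N(u)\cap M|\ge0$.

**Claim 5** *If $u\in I\setminus M$ has positive deficiency, then $u\notin W$ and $i\in Z(u)$.*

Since $\alpha(U)=k$, the vertex $u$ has exactly one neighbor $m$ in $M$. If $u\in W$, then $u\in\delta(i)\subseteq N(v)$, but $v$ is anticomplete to $I$. So $u\notin W$, and $Z(u)$ is contained in the set formed by $i$ and the two ends of $m$. Since $|Z(u)|\ge2$ and $u$ is not a twin of $m$, we have $i\in Z(u)$. *(end of the claim)*

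(i) Suppose that $J=I\cup\{v,v'\}$ is stable. Each vertex of $M\setminus J$ has at most two neighbors in $J$. So the total deficiency of $J\setminus M$ is at least $2|J\setminus M|-2|M\setminus J|=4$.

At most two vertices of $J\setminus W$ are complete to $\delta(i)$, and $v$ is one of them. By (A3), their total deficiency is at most 2. By Claim 5, the only other possible contribution comes from $v'$, when $i\notin Z(v')$. Then $v'$ has a neighbor in $M$, so it contributes at most 1. The total is at most 3, a contradiction.

(ii) If $N(v)\cap U$ is a clique, then $Z(v)=\{i\}$, so $v$ is anticomplete to $M$. A vertex of $I\setminus M$ with positive deficiency would be adjacent to both $m_1$ and $m_2$, by Claim 5 and (A3), which is absurd. So every vertex of $I\setminus M$ has two neighbors in $M$. By counting, every vertex of $M\setminus I$ has two neighbors in $I$.

As $v'$ is anticomplete to $I$, claw-freeness shows that it is anticomplete to $M$. Hence $Z(v')=\{i\}$.

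Now let $u\in N(v)\cap U$ be nonadjacent to $v'$. Then $u\notin W$. It is complete to $\delta(i)$, because $N(v)\cap U$ is a clique. By (A3), applied to $u$ and $v'$, it is adjacent to $m_1$ and $m_2$. Thus $v,m_1,m_2$ give a claw at $u$, a contradiction. □
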